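# Climbing One Level of the Posiform Hierarchy by Lift and Project Can Take Linearly Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The quadratic pseudo-Boolean functions that have a posiform of degree $k$ define a relaxation $\mathbf Q_k$ of the Boolean quadric polytope. Boros and Lari showed that one round of Lovász–Schrijver lift and project takes $\mathbf Q_k$ to $\mathbf Q_{k+1}$ for $k=2,3$, but not for $k=4$. We prove that there is an absolute constant $C$ such that, for all $k\ge4$, $t\ge1$ and $n\ge C(k+t)$, applying $t$ rounds to $\mathbf Q_k$ in $n$ variables does not give a subset of $\mathbf Q_{k+1}$. This remains true if the basic semidefinite constraint is added. Since $n-k$ rounds always suffice, the bound on $n$ is optimal up to the constant. In particular, it takes $\Theta(n)$ rounds to get from the standard linearization into $\mathbf Q_5$. We also show that, for every fixed $k\ge3$, the weaker of the two operators of Boros and Lari needs $\Theta(n)$ rounds on $\mathbf Q_k$ to match one round of the stronger. All results concern exact containment.

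## Basic Notation and Background

Let $\mathbb B=\{0,1\}$ and $\bar x=1-x$, and let $\oplus$ denote addition modulo 2. A *pseudo-Boolean function* (PBF) is a map $\mathbb B^n\to\mathbb R$, which we identify with its multilinear polynomial. It is *quadratic* (a QPBF) if its degree is at most 2, and *cubic* if its degree is at most 3. A *term* is a product of literals of distinct variables, and a *monomial* is a term without complemented literals. A *posiform of degree $k$* is a nonnegative combination of terms with at most $k$ literals each.

Two facts are used throughout. A nonnegative PBF that depends on at most $k$ variables has a posiform of degree $k$. If a sum of nonnegative functions vanishes at a point, then so does every summand. We also use the polynomial

$$\varphi(z)=\frac{(z-1)(z-2)}2=1-z+\binom z2 ,$$

which is nonnegative at the integers and has $\varphi(0)=1$, $\varphi(1)=\varphi(2)=0$.

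For a QPBF $f$, let $L_f(x,y)$ be the affine function obtained by writing $y_{ij}$ for $x_ix_j$. The *Boolean quadric polytope* $\mathbf{BQ}$ (Padberg 1989) is the convex hull of the binary points $(x,y)$ with $y_{ij}=x_ix_j$. Thus $L_f\ge0$ is valid for $\mathbf{BQ}$ exactly when $f$ is nonnegative.

Boros and Lari (2014) compared the relaxations of $\mathbf{BQ}$ given by posiforms with those given by the procedure of (Lovász and Schrijver 1991). The former are projections of the relaxations of (Sherali and Adams 1990); see (Laurent 2003) for the general comparison. Boros and Lari separated the two hierarchies by one round at one level. We separate them by linearly many rounds at every level from 4 up to a constant fraction of $n$.

The closest other results concern Max-Cut. Linearly many polyhedral Lovász–Schrijver rounds leave an integrality gap close to 2 on sparse graphs (Schoenebeck, Trevisan, and Tulsiani 2007). The Sherali–Adams relaxation of degree $n^\alpha$ does better for every $\alpha>0$ (Hopkins, Schramm, and Trevisan 2020); see also (O'Donnell and Schramm 2019). In that separation the Sherali–Adams degree is a power of $n$, and the instances are easy for semidefinite programming. Ours holds at degree 5, the least possible, and it survives the semidefinite constraint. Unlike those results, it gives no constant-factor gap.

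## Cones and Lift and Project Hierarchies

For a cone $\mathcal C$ of nonnegative QPBFs, put

$$\mathbf K(\mathcal C)=\{(x,y)\mid L_g(x,y)\ge0\text{ for all }g\in\mathcal C\}.$$

### Posiforms and squares

Let $\mathcal G_k$ be the polyhedral cone of QPBFs that have a posiform of degree $k$. Let $\mathcal G_k^+$ be the cone generated by $\mathcal G_k$ and the squares of affine functions. We write

$$\mathbf Q_k=\mathbf K(\mathcal G_k),\qquad \mathbf Q_k^+=\mathbf K(\mathcal G_k^+).$$

Then $\mathbf Q_2$ is the standard linearization $\mathbf{SL}$, and $\mathbf Q_k^+$ is the intersection of $\mathbf Q_k$ with the basic semidefinite relaxation.

Call a cone of nonnegative QPBFs *admissible* if it is closed and convex, contains $\mathcal G_2$, and is closed under fixing a variable to 0 or 1. Both $\mathcal G_k$ and $\mathcal G_k^+$ are admissible. For the closedness of $\mathcal G_k^+$, note that the sums of squares are the image of the positive semidefinite cone under a linear map that annihilates no nonzero member of it. They therefore form a closed cone, and a sum of two closed cones of nonnegative functions is closed.

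### The two operators

Let $\mathcal C$ be admissible and $\mathbf K=\mathbf K(\mathcal C)$. A point $(x,y)$ belongs to $\bar{\mathcal L}(\mathbf K)$ if the functional $f\mapsto L_f(x,y)$ has a linear extension $\lambda$ to the cubic PBFs such that

$$\lambda(\eta g)\ge0\quad\text{for all literals }\eta\text{ and all }g\in\mathcal C .$$

It belongs to $\mathcal L(\mathbf K)$ if, for each $i$ separately, some extension satisfies these inequalities for $\eta\in\{x_i,\bar x_i\}$. For polyhedra these are the two operators of Boros and Lari. In their notation, the first identifies the variables $Z_{i(jk)},Z_{j(ik)},Z_{k(ij)}$ and the second does not. Put $\mathbf R_k=\mathcal L^{k-2}(\mathbf{SL})$ and $\bar{\mathbf R}_k=\bar{\mathcal L}^{k-2}(\mathbf{SL})$.

The corresponding operations on cones are as follows.

- $\bar\Lambda(\mathcal C)$ consists of the QPBFs of the form $\sum_\eta\eta g_\eta$ with $g_\eta\in\mathcal C$, where $\eta$ runs over the literals.
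- $\Lambda(\mathcal C)$ consists of the sums of QPBFs of the form $x_ig+\bar x_ig'$ with $g,g'\in\mathcal C$.

The next lemma is standard duality; compare Lemma 10 of (Boros and Lari 2014).

**Lemma 1** *If $\mathcal C$ is admissible, then $\bar\Lambda(\mathcal C)$ is admissible and contains $\mathcal C$. Moreover $\bar{\mathcal L}(\mathbf K(\mathcal C))=\mathbf K(\bar\Lambda(\mathcal C))$, and $L_f\ge0$ is valid for this set only if $f\in\bar\Lambda(\mathcal C)$. If $\mathcal C$ is also polyhedral, the same holds for $\Lambda$ and $\mathcal L$, and $\Lambda(\mathcal C)$ is polyhedral.*

*Proof.* The identity $g=x_ig+\bar x_ig$ gives the containment and the closure under fixing a variable.

In a cubic $h=\sum\eta g_\eta$ we may assume that $g_\eta$ does not depend on the variable of $\eta$. Then $0\le g_\eta\le\max h$, so these cubics form a closed cone. A QPBF $f$ outside this cone is separated from it by a functional $\lambda$. After adding a small multiple of evaluation at a binary point and rescaling, we have $\lambda(1)=1$. Then $\lambda$ gives a point of $\bar{\mathcal L}(\mathbf K(\mathcal C))$ with $L_f<0$.

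Conversely, the members of $\bar\Lambda(\mathcal C)$ are clearly valid. The set $\bar{\mathcal L}(\mathbf K(\mathcal C))$ is compact, since feasible extensions map monomials into $[0,1]$. Hence it is determined by its valid inequalities.

For $\mathcal L$, apply Farkas' lemma to each index $i$. The valid inequalities of the intersection of the resulting polyhedra are the sums of their valid inequalities. □

Adding unused variables preserves non-membership in $\Lambda^t(\mathcal G_k)$ and in $\bar\Lambda^t(\mathcal G_k^+)$. Indeed, by induction on $t$, fixing the new variables to 0 maps each cone into its counterpart in the old variables.

The expansion $f=x_if|_{x_i=1}+\bar x_if|_{x_i=0}$ shows that every nonnegative QPBF of $k+t$ variables lies in $\Lambda^t(\mathcal G_k)$. Hence

$$\mathcal L^{n-k}(\mathbf Q_k)=\bar{\mathcal L}^{n-k}(\mathbf Q_k)=\mathbf{BQ}.\tag{1}$$

## Relations among the Hierarchies

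We start from the following known relations.

**Theorem 2** *(Boros and Lari 2014) For all $k$ we have $\mathbf Q_k\subseteq\bar{\mathbf R}_k\subseteq\mathbf R_k$ and $\mathbf Q_{k+1}\subseteq\bar{\mathcal L}(\mathbf Q_k)$. Furthermore $\mathcal L(\mathbf Q_2)=\bar{\mathcal L}(\mathbf Q_2)=\mathbf Q_3$ and $\bar{\mathcal L}(\mathbf Q_3)=\mathbf Q_4$, while $\bar{\mathcal L}(\mathbf Q_4)\neq\mathbf Q_5$ for $n\ge6$.*

The last statement is their Theorem 12. Our main result extends it to every level and every number of rounds.

**Theorem 3** *There is an absolute constant $C$ such that, for all $k\ge4$, $t\ge1$ and $n\ge C(k+t)$,*

$$\bar{\mathcal L}^{\,t}(\mathbf Q_k^+)\not\subseteq\mathbf Q_{k+1}.$$

By (1), the conclusion requires $n>k+t$. By Theorem 2, it fails for $k\le3$. All iterates of $\mathbf Q_k^+$ satisfy the semidefinite constraint, so the theorem also covers the semidefinite operator, which imposes that constraint in every round.

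On the way we separate the two operators. Boros and Lari left undecided whether $\mathcal L(\mathbf Q_3)=\bar{\mathcal L}(\mathbf Q_3)$.

**Theorem 4** *For every $k\ge3$ there is a constant $C_k$ such that, for all $t\ge1$ and $n\ge C_kt$,*

$$\mathcal L^t(\mathbf Q_k)\not\subseteq\bar{\mathcal L}(\mathbf Q_k).$$

We first prove Theorem 4. We then modify its construction to prove Theorem 3 for bounded $k$, and use a different construction for large $k$. Each proof moves a violated constraint along an expander, away from the variables that have been fixed. This is a dual form of the adversary arguments used for rank lower bounds, for example in (Buresh-Oppenheim et al. 2006).

We need two facts about graphs. Fix $d\ge3$ and $\varepsilon>0$. For every sufficiently large even $m$ there is a simple $d$-regular graph $H=(V,E)$ on $m$ vertices with second eigenvalue $\theta\le2\sqrt{d-1}+\varepsilon$ (Friedman 2008). By (Alon and Milman 1985), the number of edges leaving a set $A\subseteq V$ satisfies

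$$e(A,V\setminus A)\ge(d-\theta)\,|A|\,(1-|A|/m).\tag{2}$$

### The weaker operator

Take $d=3$ and $\theta\le2.83$. By (2), at least $|A|/12$ edges leave every set $A$ with $|A|\le m/2$. If all components of $H-U$ have at most $m/2$ vertices, summing over them gives $(m-|U|)/12\le3|U|$. So whenever $|U|<m/37$, the graph $H-U$ has a unique component $D(U)$ with more than $m/2$ vertices. This component shrinks as $U$ grows.

Fix $p\ge3$. Give each $v\in V$ its own set $N_v$ of $p$ *nodes*, and assign three distinct pairs in $N_v$ to the three edges at $v$. The vertex $v$ owns the *central cell* $N_v$, and one *outer cell* for each pair in $N_v$:

- If the edge $uv$ has the pairs $\{i,j\}\subseteq N_u$ and $\{i',j'\}\subseteq N_v$, their outer cells are $\{i,j,j'\}$ and $\{i',j',j\}$, respectively.
- The outer cell of an unassigned pair is the pair itself.

A *side* is a pair of nodes contained in a cell. Every side lies in one or two cells.

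Introduce a variable $x_i$ for each node and a variable $a_\tau$ for each cell. The *cluster* $Y_v$ consists of the $p+1+\binom p2$ variables of the nodes and cells of $v$. Write $x(\tau)=\sum_{i\in\tau}x_i$ and $A_s=\sum_{\tau\supseteq s}a_\tau$, and define

$$f=\sum_{\text{cells }\tau}a_\tau\bigl(1-x(\tau)\bigr)+\sum_{\text{sides }s=\{i,j\}}\left(x_ix_j+\binom{A_s}2\right).\tag{3}$$

Let $b_v$ be the unit vector of the variable $a_{N_v}$. Let $J_v$ consist of this variable and the $p$ node variables of $v$.

**Lemma 5** *The function (3) has the following properties.*

*(a) It is a sum of products $zg$, where $z$ is a variable and $g$ is a nonnegative QPBF of at most $p$ variables. The variables of each product lie in one cluster or in two adjacent clusters.*

*(b) We have $f(b_v)=1$. Flipping one variable of $J_v$, or two node variables of $v$, turns $b_v$ into a zero of $f$. There is also a zero $c_v$, supported on $Y_v$, that differs from $b_v$ in every variable of $J_v$.*

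*(c) If $uv\in E$ and a QPBF $g$ vanishes at all zeros of $f$ supported on $Y_u\cup Y_v$, then $g(b_u)=g(b_v)$.*

*Proof.* (a) We have

$$f=\sum_\tau a_\tau\varphi(x(\tau))+\sum_{s=\{i,j\}}\left(x_ix_j(1-A_s)+\binom{A_s}2\right).$$

A side lying in one cell, with variable $a$, contributes $x_i\cdot x_j\bar a$. A side lying in two cells, with variables $a$ and $a'$, contributes

$$x_i\cdot\bigl(x_j(1-a-a')+aa'\bigr)+a\cdot a'\bar x_i .$$

The bracket equals $aa'$ for $x_j=0$ and $\bar a\bar a'$ for $x_j=1$, so it is nonnegative.

(b) The first two statements follow by substitution in (3). Let $c_v$ have ones exactly at the nodes and the outer cells of $v$. Each of these cells contributes $-1$ to (3), each pair in $N_v$ contributes $1$, and all $A_s\le1$. So $f(c_v)=0$.

(c) Let $s=\{i,j\}\subseteq\tau$, and set all variables other than $x_i,x_j,a_\tau$ to 0. On this 3-cube, $f=a_\tau(1-x_i-x_j)+x_ix_j$. It vanishes except at the unit vector of $a_\tau$ and at the indicator vector of $s$, which have opposite parities. The alternating sum of a QPBF over a 3-cube is zero. So a QPBF that vanishes at the six zeros takes equal values at these two points. Apply this along the chain

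$$N_u\supseteq\{i,j\}\subseteq\{i,j,j'\}\supseteq\{j,j'\}\subseteq\{i',j',j\}\supseteq\{i',j'\}\subseteq N_v. \qquad\square$$

*Proof of Theorem 4.* Take $p=k$ and $m>37t$. By Lemma 5(a), $f\in\bar\Lambda(\mathcal G_k)$. Let $K(U)$ be the subcube on which all variables in the clusters of $U$ are 0. We prove the following by induction on $j$.

> If $|U|+j\le t$ and $g\in\Lambda^j(\mathcal G_k)$ vanishes at the zeros of $f$ in $K(U)$, then $g(b_v)=0$ for all $v\in D(U)$.

Let $j=0$. A term of degree at most $k$ misses a variable of $J_v$. If it equals 1 at $b_v$, then by Lemma 5(b) it equals 1 at a zero of $f$ in $K(U)$. So no such term occurs in a posiform of $g$.

Let $j>0$. Then $g$ is a sum of nonnegative QPBFs $h=zg'+\bar zg''$ with $g',g''\in\Lambda^{j-1}(\mathcal G_k)$. Each $h$ vanishes at the zeros of $f$ in $K(U)$. Add to $U$ the vertex whose cluster contains $z$, obtaining $U'$. On $K(U')$ we have $h=g''$, so by induction $h(b_v)=0$ for $v\in D(U')$. By Lemma 5(c), $h(b_v)$ is constant on the connected set $D(U)\supseteq D(U')$. This completes the induction.

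Take $U=\emptyset$. Since $f(b_v)=1$, we get $f\notin\Lambda^t(\mathcal G_k)$. The theorem follows from Lemma 1, by choosing $m=O(t)$ and adding unused variables. □

### Bounded levels

Let $k\ge4$, and take the function (3) with $p=k-1$. Add a *root* variable $r_v$ to each cluster. We continue to write $Y_v$ for the old variables of the cluster.

For a PBF $g$ of the old variables, let $g^v$ be obtained by substituting $z\oplus r_v$ for every variable $z$. This is the familiar map between $\mathbf{BQ}$ and the cut polytope (De Simone 1990), except that we use many roots. It preserves quadratic functions, because

$$(z\oplus r)(z'\oplus r)=zz'+r(1-z-z').$$

For each nonconstant monomial $\mu$, choose a vertex $v(\mu)$ whose cluster contains a variable of $\mu$. Write $f=\sum_\mu f_\mu\mu$, which has no constant term, and define the QPBF

$$F=\sum_\mu f_\mu\,\mu^{v(\mu)}+M\sum_{v\in V}\ \sum_{u:\,uv\in E}\ \sum_{z\in Y_v}(r_u\oplus r_v)(z\oplus r_v).\tag{4}$$

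**Lemma 6** *If $M$ is large enough, then $F\in\mathcal G_{k+1}$.*

*Proof.* For each product $zg$ in Lemma 5(a), with $z\in Y_v$, consider $(zg)^v$. It is a nonnegative function of at most $p+2=k+1$ variables.

Expand the products into monomials. The first sum in (4) then differs from the sum of the functions $(zg)^v$ by a nonnegative combination of differences $\mu^u-\mu^v$. Here $uv\in E$, and $\mu$ is a monomial of degree at most 3 containing variables of both $Y_u$ and $Y_v$.

If $z'\in Y_v$ occurs in $\mu$, then

$$\mu^u-\mu^v+(r_u\oplus r_v)(z'\oplus r_v)\ge0 .$$

Indeed, the left side is zero when $r_u=r_v$, and $\mu^v\le z'\oplus r_v$ always. The left side depends on at most $5\le k+1$ variables. For large $M$ the second sum in (4) supplies all the required corrections. What remains of it is a sum of nonnegative functions of three variables. □

Fix such an $M$. We denote by $\langle\xi,r\rangle$ the point with roots $r$ and old variables $z=\xi_z\oplus r_v$ for $z\in Y_v$. Let $\Gamma(U)$ consist of $U$ and its neighbors. Call $\langle\xi,r\rangle$ *aligned* if $r$ is constant on $\Gamma(v)$ whenever $\xi$ is nonzero on $Y_v$. Then

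$$F\langle\xi,r\rangle=f(\xi)\quad\text{at aligned points.}\tag{5}$$

Indeed, the second sum in (4) vanishes there. If $\xi$ is zero on $Y_{v(\mu)}$, then $\mu^{v(\mu)}$ and $\mu(\xi)$ are both zero. Otherwise all variables of $\mu$ lie in clusters with the same root value, and again $\mu^{v(\mu)}=\mu(\xi)$.

For $\rho\in\mathbb B^U$, let $K(U,\rho)$ be the subcube on which $r$ extends $\rho$ and $\xi$ is zero on the clusters of $U$. For $v\notin\Gamma(U)$, put

$$B(U,\rho,v)=\{\langle b_v,r\rangle\mid r\text{ extends }\rho\text{ and is constant on }\Gamma(v)\}\subseteq K(U,\rho).$$

**Lemma 7** *Let $h$ be a nonnegative cubic PBF that vanishes at the zeros of $F$ in $K(U,\rho)$. Let $u,v\notin\Gamma(U)$ be adjacent. If $h$ vanishes on $B(U,\rho,u)$, then it vanishes on $B(U,\rho,v)$.*

*Proof.* Let $r^0$ and $r^1$ extend $\rho$ by zeros and by ones, respectively. For $\xi$ zero on the clusters of $U$, put

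$$\tilde h(\xi)=h\langle\xi,r^0\rangle+h\langle\xi,r^1\rangle .$$

These two points are antipodal in $K(U,\rho)$, so the monomials of degree 3 cancel and $\tilde h$ is quadratic. By (5), $\tilde h$ vanishes at the zeros of $f$ supported on $Y_u\cup Y_v$. Lemma 5(c) gives $\tilde h(b_v)=\tilde h(b_u)=0$. Hence $h$ vanishes at $\langle b_v,r^0\rangle$ and at $\langle b_v,r^1\rangle$.

Choose two nodes $i,j\in N_v$. Consider the points that agree with a point of $B(U,\rho,v)$ except possibly in $x_i$ and $x_j$. Parametrize them by $x_i$, $x_j$ and the *root bits*: one bit for $\Gamma(v)$ and one for each vertex outside $U\cup\Gamma(v)$. Every other coordinate is a constant, a root bit, or the complement of a root bit. So $h$ is cubic in these parameters, and its coefficient of $x_ix_j$ is affine in the root bits.

This coefficient is the alternating sum of $h$ over the four values of $(x_i,x_j)$. By Lemma 5(b) and (5), three of the four points are zeros of $F$. The fourth is $\langle b_v,r\rangle$, which has $x_i=x_j$ and so carries a plus sign.

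Therefore $h\langle b_v,r\rangle$ is a nonnegative affine function of the root bits. It vanishes at two antipodal points, so its average over the cube is zero. Hence it vanishes identically. □

**Lemma 8** *If $m>148t$, then $F\notin\bar\Lambda^t(\mathcal G_k^+)$.*

*Proof.* For $|U|\le t$ we have $|\Gamma(U)|\le4t<m/37$, so $D(\Gamma(U))$ is defined. We prove the following by induction on $j$.

> If $|U|+j\le t$ and $g\in\bar\Lambda^j(\mathcal G_k^+)$ vanishes at the zeros of $F$ in $K(U,\rho)$, then $g$ vanishes on $B(U,\rho,v)$ for all $v\in D(\Gamma(U))$.

Let $j=0$. Then $g$ is a positive combination of squares and of terms of degree at most $k$, each vanishing at these zeros. Take $\langle b_v,r\rangle\in B(U,\rho,v)$. This point lies in a 2-face of $K(U,\rho)$ whose other three vertices are zeros of $F$. An affine function that vanishes at those three vanishes at the fourth. This disposes of the squares.

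Suppose that one of the terms, $T$, equals 1 at $\langle b_v,r\rangle$. Flipping any of the $k$ variables of $J_v$ gives a zero of $F$ in $K(U,\rho)$. So $T$ involves all these variables, and hence no others. Let $r'$ be $r$ complemented on $\Gamma(v)$, a set disjoint from $U$. Then $\langle c_v,r'\rangle$ is a zero of $F$ in $K(U,\rho)$, and it agrees with $\langle b_v,r\rangle$ on $J_v$. So $T=1$ there, a contradiction.

Let $j>0$, and write $g=\sum\eta g_\eta$. Each $h=\eta g_\eta$ is a nonnegative cubic that vanishes at the zeros of $F$ in $K(U,\rho)$. Add to $U$ the vertex whose cluster contains the variable of $\eta$, obtaining $U'$, and take $v\in D(\Gamma(U'))$.

For each extension $\rho'$ of $\rho$ to $U'$, the literal $\eta$ is constant on $K(U',\rho')$. So on this subcube either $h=0$ or $h=g_\eta$. In both cases, using induction in the second, $h$ vanishes on $B(U',\rho',v)$. The union of these sets over $\rho'$ is $B(U,\rho,v)$. Lemma 7 extends the vanishing from $v$ to all of $D(\Gamma(U))$. This completes the induction.

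Finally take $U=\emptyset$, and note that $F\langle b_v,r\rangle=1$ for constant $r$. □

The function $F$ has $\bigl(k+1+\binom{k-1}2\bigr)m$ variables. This proves Theorem 3 for any bounded range of $k$.

### High levels

For large $k$, fixing a variable must not reduce the degree needed in a posiform. We arrange this by spreading the relevant terms over about $k/5$ movable tokens, whose positions are hidden from cubic functions.

Take $d=10^4$, $\theta\le200$ and $m\ge100(k+t)$, and assume $k\ge19$. Call $U\subseteq V$ *closed* if every vertex outside $U$ has fewer than 500 neighbors in $U$. The smallest closed superset $\operatorname{cl}(A)$ of $A$ is obtained by adding offending vertices one at a time. Closures of this kind are standard in proof complexity; compare (Alekhnovich and Razborov 2003). We have

$$|\operatorname{cl}(A)|\le2|A|\quad\text{if }|A|\le m/100.\tag{6}$$

Otherwise the process would reach a set of $2|A|$ vertices spanning at least $500|A|$ edges. By (2), such a set spans at most $396|A|$ edges.

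**Tokens.** Give half of the vertices weight $\beta_v=5$ and the others weight $\beta_v=6$. Fix $S_0\subseteq V$ of total weight $\beta(S_0)=k+1$.

A vector $\omega\in\mathbb B^{V\cup E}$ describes an orientation of $H$ and a set $S=\{v\mid\omega_v=1\}$ of *tokens*. It is a *state* if, for every $v$,

$$\ell_v(\omega):=\operatorname{outdeg}(v)-d/2+\beta_v\bigl(\omega_v-[v\in S_0]\bigr)=0.$$

Each $\ell_v$ is an integer affine function, and identically

$$\sum_v\ell_v(\omega)=\sum_v\beta_v\omega_v-(k+1).\tag{7}$$

Thus every state has $\beta(S)=k+1$. An Eulerian orientation with $S=S_0$ is a state.

**Lemma 9** *Let $U$ be a union of two closed sets, and let $\omega$ be a state with token set $S$. Suppose that $u\in S\setminus U$, $v\notin S\cup U$ and $\beta_u=\beta_v$. Then some state with token set $S-u+v$ agrees with $\omega$ on all edges meeting $U$.*

*Proof.* Consider an orientation whose outdegrees are all within 6 of $d/2$. Let $A\subseteq V\setminus U$ be nonempty with $|A|\le m/2$. By (2), at least $4900|A|$ edges join $A$ to its complement. The numbers directed outwards and inwards differ by at most $12|A|$, and fewer than $1000|A|$ of these edges end in $U$. So there are arcs in both directions between $A$ and $V\setminus(U\cup A)$. Hence $H-U$ is strongly connected.

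Now reverse $\beta_u$ directed paths from $v$ to $u$ in $H-U$, one after another. All intermediate outdegrees stay within 6 of $d/2$. □

**The encoding.** We encode states by *penalties*, which are nonnegative QPBFs of a bounded number of variables. Let $P=2^{13}$.

For each $j\in V\cup E$, introduce a block of $29(P-1)$ binary variables, with sum $X_j$. For each pair $x,x'$ in the block, introduce a *product variable* $z$ with the penalty $xx'-2xz-2x'z+3z$. This penalty vanishes exactly when $z=xx'$ (Rosenberg 1975). For each $v$, introduce four *shares* $s_{v1},\dots,s_{v4}$, and let $\sigma_v$ be their parity. We impose

$$X_j(X_j-1)\equiv0\pmod P,\qquad \ell_v(X)\equiv0\pmod P,\qquad X_v+\sum_is_{vi}\equiv0\pmod2.\tag{8}$$

Write $X_j(X_j-1)$ as twice the sum of the product variables. Each congruence then reads $\ell\equiv0\pmod{P'}$, where $\ell$ is an integer affine function and $|\ell|\le c_1$ for an absolute integer constant $c_1$. For each congruence add a block of $2c_1$ variables, with sum $Z$, and the penalty $(\ell-P'(Z-c_1))^2$.

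Let $\hat\ell_v$ be the PBF obtained from $\ell_v$ by substituting $\sigma_v$ for $\omega_v$ and $X_e\bmod2$ for each $\omega_e$. Then

$$\hat\ell_v=0\ \text{ wherever the above penalties for }v\text{ and its edges vanish.}\tag{9}$$

Indeed, $P$ is a power of 2, so each $X_j$ involved is congruent to 0 or 1 modulo $P$. Hence $\hat\ell_v\equiv\ell_v(X)\equiv0\pmod P$, while $|\hat\ell_v|\le5006<P$. The penalties in (9) together involve at most $c_0$ variables, for an absolute constant $c_0\ge4$.

Finally, for each $v$ and each $\alpha\in\mathbb B^4$ of odd parity, introduce $\beta_v-4$ *switches*. Such a switch $w$ has the penalty $w\sum_i(s_{vi}\oplus\alpha_i)$. It is *active* at a point if the shares of $v$ equal $\alpha$ there.

Let $W$ be the sum of all switches and $\Pi$ the sum of all penalties. Put

$$G=\varphi(W)+M\Pi .$$

Assign each edge to one of its ends. The *cluster* of $v$ now consists of all variables introduced for $v$ and for the edges assigned to it. Its size is bounded by an absolute constant.

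**Lemma 10** *If $k+1\ge5(c_0+6)$ and $M$ is large enough, then $G\in\mathcal G_{k+1}$.*

*Proof.* Let $\lambda$ be a linear functional on the PBFs of degree at most $k+1$. Assume that it is nonnegative on all terms of degree at most $k+1$ and that $\lambda(\Pi)=0$. By Farkas' lemma, it suffices to prove $\lambda(\varphi(W))\ge0$.

Every penalty has $\lambda$-value zero. Adding a large multiple of some penalties to a function $h$ therefore gives the following rule.

> $(\ast)$ If $h$ and some penalties together involve at most $k+1$ variables, and $h\ge0$ wherever these penalties vanish, then $\lambda(h)\ge0$.

Put $q=\lfloor(k+1)/5\rfloor$, so that $4(q+1)+2+c_0\le k+1$. Write $\sigma_S=\prod_{v\in S}\sigma_v$. Let $|S|\le q+1$, and let $\mu$ be a product of at most two switches. By (9) and $(\ast)$, we have $\lambda(\sigma_S\mu\hat\ell_v)=0$ for every $v$. Summing over $v$ and using (7), we obtain

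$$\bigl(k+1-\beta(S)\bigr)\,\lambda(\sigma_S\mu)=\sum_{v\notin S}\beta_v\,\lambda(\sigma_{S+v}\,\mu).\tag{10}$$

All values of $\lambda$ in (10) are nonnegative. We show that $\lambda(\sigma_S\varphi(W))\ge0$ whenever $|S|\le q+1$, by downward induction on $\beta(S)$.

If $\beta(S)>k+1$, then (10) forces $\lambda(\sigma_S\mu)=0$ for all $\mu$. Hence $\lambda(\sigma_S\varphi(W))=0$.

If $\beta(S)=k+1$, then (10) gives $\lambda(\sigma_{S+v})=0$ for all $v\notin S$. The function $\sigma_S$ is a sum of terms $T$, each fixing the $4|S|$ shares of $S$. Such a term activates exactly $k+1-4|S|$ switches of $S$. Let $W_T$ be their sum.

Suppose that $\mu$ contains some other switch $w$, belonging to a vertex $v$. Wherever the penalty of $w$ vanishes, we have $T\mu=0$ if $v\in S$, and $T\mu\le\sigma_{S+v}$ if $v\notin S$. In both cases $(\ast)$ gives $\lambda(T\mu)=0$. Therefore

$$\lambda(T\varphi(W))=\lambda(T\varphi(W_T))\ge0,$$

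because $T\varphi(W_T)$ is a nonnegative function of $k+1$ variables.

If $\beta(S)<k+1$, then $|S|\le q$. By linearity, (10) also holds with $\varphi(W)$ in place of $\mu$. Its right side is nonnegative by induction.

The case $S=\emptyset$ proves the lemma. □

Fix such an $M>0$. For each state $\omega$ we define a distribution $\nu_\omega$ on points with $\Pi=0$ and $W=0$. It hides bits by additive secret sharing, as in (Ishai, Sahai, and Wagner 2003). All the random choices below are independent.

1. Let $X_j$ be the sum of 29 independent uniform elements of $\{0,\dots,P-1\}$, conditioned on $X_j\equiv\omega_j\pmod P$.
2. Choose the shares of $v$ uniformly subject to $\sigma_v=\omega_v$. Now (8) holds, and this determines every sum $Z$.
3. Fill each block uniformly at random subject to its sum. Set the product variables to the corresponding products, and all switches to 0.

Write $\mathbb E_\omega$ for expectation under $\nu_\omega$. At a point of the support we have $G=1$, and exactly $k+1-4|S|\ge2$ switches are active. Setting one or two of them to 1 gives a zero of $G$.

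For a term $T$, let $n_v(T)$ count its literals in the cluster of $v$, not counting switches.

**Lemma 11** *Suppose that the states $\omega$ and $\omega'$ agree at every vertex $v$ with $n_v(T)\ge4$, and on every edge that has an end $v$ with $n_v(T)\ge8$. Then $\mathbb E_\omega T=\mathbb E_{\omega'}T$.*

*Proof.* Switches are zero under both distributions, so we may assume that $T$ contains none. Condition on all $X_j$ and all shares. In a block of $N$ variables with sum $X$, a product of $a$ distinct variables has expectation $\binom Xa/\binom Na$. Each sum $Z$ is a polynomial of degree at most 2 in the $X_j$ and at most 1 in the shares.

So the conditional expectation of $T$ is a polynomial in the $X_j$ and the shares, and this polynomial does not depend on the state. A literal in the cluster of $v$ adds at most 2 to its degree in $X_v$, or in $X_e$ for an edge $e$ at $v$. It adds at most 1 to the degree in the shares of $v$, and it affects no other variable.

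Consequently, if $\omega_j\ne\omega'_j$, the degree in $X_j$ is at most 28. If $\omega_v\ne\omega'_v$, the degree in the shares of $v$ is at most 3. Any 28 of the 29 summands of $X_j$ are independent and uniform, whatever the value of $\omega_j$. The same holds for any three shares of $v$. By independence, every monomial of the polynomial has the same expectation under both distributions. □

**Lemma 12** *We have $G\notin\bar\Lambda^t(\mathcal G_k^+)$.*

*Proof.* For a term $\rho$, let $U(\rho)$ be the closure of the set of vertices whose clusters contain a variable of $\rho$. We prove the following by induction on $j$.

> Suppose that $\deg\rho+j\le t$, that $g\in\bar\Lambda^j(\mathcal G_k^+)$, and that $\rho g$ vanishes at all zeros of $G$. Then $\mathbb E_\omega(\rho g)=0$ for every state $\omega$ with no token in $U(\rho)$.

Write $U=U(\rho)$. By (6), $|U|\le2t$.

Let $j=0$. We treat the squares and the terms in $g$ separately. Take a point $x$ in the support of $\nu_\omega$ with $\rho(x)=1$. No switch that is active at $x$ occurs in $\rho$. Two active switches span a 2-face whose other three vertices are zeros of $G$ with $\rho=1$. So the squares vanish at $x$.

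Suppose that one of the terms $T$, of degree at most $k$, equals 1 at $x$. Then $T$ involves every active switch, since otherwise $\rho T=1$ at a zero of $G$. Hence

$$\sum_vn_v(T)\le k-(k+1-4|S|)<4|S|.$$

Put $B=\{v\mid n_v(T)\ge8\}$ and $B'=\{v\mid4\le n_v(T)\le7\}$. By (6),

$$|\operatorname{cl}(B)\cup B'|\le2|B|+|B'|\le\tfrac14\sum_vn_v(T)<|S|.$$

So some token $u$ lies outside $\operatorname{cl}(B)\cup B'$, and it also lies outside $U$.

Choose $v\notin U\cup\operatorname{cl}(B)\cup S$ with $\beta_v=\beta_u$, such that the cluster of $v$ contains no variable of $T$. This is possible because at most $2t+3k<m/2$ vertices are excluded. By Lemma 9, move the token from $u$ to $v$ without changing any edge that meets $U\cup\operatorname{cl}(B)$. Call the new state $\omega'$.

Lemma 11 gives $\mathbb E_{\omega'}(\rho T)=\mathbb E_\omega(\rho T)>0$. So $\rho T=1$ at some point in the support of $\nu_{\omega'}$. At that point a switch of $v$ is active, and it does not occur in $\rho T$. Setting it to 1 gives a zero of $G$ with $\rho T=1$, a contradiction.

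Let $j>0$, and write $g=\sum\eta g_\eta$. Each $\rho\eta g_\eta$ vanishes at the zeros of $G$. Fix $\eta$ with $\rho\eta\not\equiv0$, and put $U'=U(\rho\eta)\supseteq U$.

Since $|U'|+|S|<m/2$, repeated use of Lemma 9 moves all tokens out of $U'$ without changing any edge that meets $U$. For the resulting state $\omega'$, induction gives $\mathbb E_{\omega'}(\rho\eta g_\eta)=0$.

The cubic $\eta g_\eta$ is a linear combination of monomials $\mu$ of degree at most 3. Each nonzero $\rho\mu$ has at most three literals in every cluster outside $U$. The states $\omega$ and $\omega'$ agree on $U$ and on the edges meeting $U$. So Lemma 11 gives $\mathbb E_\omega(\rho\eta g_\eta)=0$. Summing over $\eta$ completes the induction.

Finally take $\rho=1$, and note that $\mathbb E_\omega G=1$ for every state. □

*Proof of Theorem 3.* If $k+1<5(c_0+6)$, apply Lemmas 6 and 8 with $m=O(t)$. Otherwise apply Lemmas 10 and 12 with $m=O(k+t)$. In both cases we obtain a member of $\mathcal G_{k+1}\setminus\bar\Lambda^t(\mathcal G_k^+)$ with at most $C(k+t)$ variables, for an absolute constant $C$. Add unused variables and apply Lemma 1. □

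### The resulting picture

At the lowest levels the constants are explicit.

**Corollary 13** *For all sufficiently large $n$,*

$$\mathbf R_j\not\subseteq\bar{\mathbf R}_4\quad\text{for }2\le j\le n/260,\qquad\qquad \bar{\mathbf R}_j\not\subseteq\mathbf Q_5\quad\text{for }2\le j\le n/1200.$$

*Proof.* By Theorem 2, $\mathbf R_{t+3}=\mathcal L^t(\mathbf Q_3)$, $\bar{\mathbf R}_4=\bar{\mathcal L}(\mathbf Q_3)$ and $\bar{\mathbf R}_{t+4}=\bar{\mathcal L}^t(\mathbf Q_4)$. For $k=3$, the proof of Theorem 4 uses $7m$ variables and needs $m>37t$. For $k=4$, Lemma 8 uses $8m$ variables and needs $m>148t$. □

In particular, for large $n$ and $6\le k\le c\,n$, where $c>0$ is an absolute constant, every inclusion in the following chain is strict:

$$\mathbf R_k\supsetneq\bar{\mathbf R}_k\supsetneq\bar{\mathcal L}(\mathbf Q_{k-1})\supsetneq\mathbf Q_k .$$

The first two follow from Corollary 13, since $\bar{\mathbf R}_k\subseteq\bar{\mathbf R}_4$ and $\bar{\mathcal L}(\mathbf Q_{k-1})\subseteq\mathbf Q_5$. The third follows from Theorem 3.

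Together with Theorem 2 and (1), our results give the number of rounds needed to get from $\mathbf Q_k$ into $\mathbf Q_{k+1}$ as $n\to\infty$:

| | $k=2$ | $k=3$ | $4\le k\le c\,n$ |
|---|---|---|---|
| $\mathcal L$ | $1$ | $\Theta(n)$ | $\Theta(n)$ |
| $\bar{\mathcal L}$ | $1$ | $1$ | $\Theta(n)$ |

We have not optimized the constants, and we make no claim for $k>c\,n$.
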